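# Variance Reduction Slows Down the Last Iterate of Extragradient for Finite-Sum Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium problems in machine learning often have finite-sum structure, and one would like the last iterate of a simple method to solve them with a small, computable residual. Cai, Alacaoglu and Diakonikolas achieved this by combining variance reduction with Halpern anchoring. They left open what residual guarantees hold for the earlier, unanchored variance reduced methods. We study the standard such method, variance reduced extragradient, with $n$ components and step size $\gamma/(L\sqrt n)$, where $\gamma\in(0,1)$. One might expect it to inherit the $K^{-1/2}$ last-iterate rate of deterministic extragradient. We show that this fails for every $\gamma$ and all sufficiently large $n$, even when the mean operator is that of an unconstrained bilinear game. At the recommended value $\gamma=0.99$, the normalized residual after $K$ iterations can exceed $K^{-1/10}$ with probability tending to one. We also prove a last-iterate upper bound. Together, the bounds show that for large $n$ the optimal exponent is of order $1-\gamma$, up to a logarithmic factor. In particular, no polynomial rate holds over the whole admissible step size range.

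## 1 Introduction

We consider the problem of finding $z_*\in\mathbb R^d$ with

$$0\in F(z_*)+G(z_*),\qquad F=\frac1n\sum_{i=1}^nF_i. \tag{MI}$$

Here $F$ is monotone, its components are $L$-Lipschitz in mean square, and $G=\partial g$ for a proper closed convex function $g$. This template covers monotone variational inequalities and composite convex-concave games. We write $D=\|z_0-z_*\|$ for the initial distance to a solution.

**Optimality measure.** We use the residual

$$\mathcal R(z)=L\,\big\|z-J_{G/L}\big(z-F(z)/L\big)\big\|,$$

where $J_A=(\mathrm{Id}+A)^{-1}$. For $G=0$, which is the case in all our lower bounds, it equals $\|F(z)\|$. In general, the point $z^+=J_{G/L}(z-F(z)/L)$ satisfies $\operatorname{dist}(0,(F+G)(z^+))\le2\mathcal R(z)$.

**Context.** The variance reduced extragradient method (VR-EG) of Alacaoglu and Malitsky (2022) is a single-loop algorithm with optimal complexity for the duality gap of the averaged iterate. For the residual, Cai, Alacaoglu and Diakonikolas (2024) obtained the last-iterate complexity $\widetilde O(n+\sqrt nLD/\varepsilon)$ by running a variance reduced solver inside a Halpern iteration. Zhou (2026) removed the logarithms with a multistage method and proved a matching bound for linear-span algorithms.

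It remains to understand how much of this guarantee survives without anchoring. Cai et al. (2024, Section 4.1) point out that residual guarantees for VR-EG are unknown. They argue that it must be suboptimal, because for $n=1$ it is the extragradient method, whose last-iterate residual is of order $K^{-1/2}$ (Golowich et al., 2020; Gorbunov et al., 2022; Cai, Oikonomou and Zheng, 2022). This gives a lower bound of order $\varepsilon^{-2}$, and we know of no stronger one.

**Our contributions.** Let VR-EG use step size $\gamma/(L\sqrt n)$ with $\gamma\in(0,1)$.

- For every $\gamma$ and all large $n$, the last iterate is polynomially slower than $K^{-1/2}$ (Theorem 3.1). At $\gamma=0.99$ it needs $\Omega(\varepsilon^{-10})$ iterations in the worst case, and the power of $1/\varepsilon$ tends to infinity as $\gamma\to1$. These bounds hold with probability $1-o(1)$.
- For each fixed $\gamma$, the last iterate does converge at a polynomial rate (Theorem 4.1). To our knowledge, this is the first last-iterate rate for VR-EG on general monotone problems. For large $n$, its exponent matches the lower bound up to a factor $O(\log\frac{e}{1-\gamma^2})$.
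- For fixed $\gamma$, a uniformly random iterate has worst-case mean squared residual $\Theta(nL^2D^2/K)$ (Proposition 3.4 and Theorem 4.1). Even this output has the complexity $nL^2D^2/\varepsilon^2$ of full-batch extragradient.

**Further related work.** Residual bounds for other variance reduced schemes appear in Tran-Dinh (2024) and Tran-Dinh and Nguyen-Trung (2026). Kim and Alacaoglu (2026) study last iterates for stochastic variational inequalities without variance reduction.

In convex minimization, Harvey et al. (2019) used horizon-dependent instances to show that the last iterate of SGD loses a logarithmic factor. Attia et al. (2025) proved upper bounds with step-size-dependent exponents for SGD under interpolation. Our upper bound borrows the suffix recursion of Shamir and Zhang (2013) and the idea of a moving comparator, used by Zamani and Glineur (2023).

## 2 Preliminaries

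Norms are Euclidean, and we identify $\mathbb C$ with $\mathbb R^2$.

**Assumption 1.** $F$ is monotone, $G=\partial g$ with $g$ proper, closed and convex, and (MI) has a solution.

**Assumption 2.** For all $z,z'$, we have $\frac1n\sum_i\|F_i(z)-F_i(z')\|^2\le L^2\|z-z'\|^2$.

As in Cai et al. (2024), the components need not be monotone. Throughout, $n\ge2$ and

$$p=\frac1n,\qquad\alpha=1-p,\qquad\tau=\frac{\gamma\sqrt p}{L},\qquad\Delta=1-\gamma^2 .$$

> **Algorithm 1: VR-EG** (Alacaoglu and Malitsky, 2022). Set $w_0=z_0$. For $k=0,1,\dots$:
>
> 1. $\bar z_k=\alpha z_k+pw_k$ and $y_k=J_{\tau G}(\bar z_k-\tau F(w_k))$.
> 2. Draw $\xi_k$ uniformly from $\{1,\dots,n\}$ and set $\hat F_k=F(w_k)+F_{\xi_k}(y_k)-F_{\xi_k}(w_k)$.
> 3. $z_{k+1}=J_{\tau G}(\bar z_k-\tau\hat F_k)$.
> 4. With probability $p$, refresh the snapshot: $w_{k+1}=z_{k+1}$. Otherwise $w_{k+1}=w_k$.

The refreshes divide the iterations into *epochs*. Alacaoglu and Malitsky prove almost sure convergence for all $\gamma\in(0,1)$ and suggest $\gamma=0.99$ in practice.

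**Oracle complexity.** An iteration costs three component evaluations in expectation, so iteration and oracle complexities have the same order. Our results also cover the choice $p=2/n$ for even $n\ge4$. The upper bound uses only that $1/p\ge2$ is an integer, and in the lower bounds one can list each component twice.

## 3 Lower Bounds for the Residual

Let $\sigma^2=2\gamma^2/(3-\gamma^2)\in(0,1)$. For $\kappa>0$, let $\beta_\kappa\in(0,1)$ be the solution $\beta$ of

$$\sigma^2\int_0^1\kappa e^{-\kappa(1-y)}y^{-\beta}\,dy=1. \tag{1}$$

The left side is continuous and increasing in $\beta$, is below $1$ at $\beta=0$, and diverges as $\beta\to1$. Hence $\beta_\kappa$ is well defined. Set $\beta(\gamma)=\inf_\kappa\beta_\kappa$. Proofs for this section are in Appendix B.

**Theorem 3.1.** *Let $\gamma\in(0,1)$ and $\theta>\beta(\gamma)$. There is $n_0$ such that the following holds for every fixed $n\ge n_0$. For all large $K$, there is an instance satisfying Assumptions 1 and 2, with $G=0$ and $F$ linear and skew-symmetric, on which Algorithm 1 satisfies*

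$$\Pr\big[\|F(z_K)\|^2\ge L^2D^2K^{-\theta}>0\big]=1-o(1)\qquad(K\to\infty).$$

**Lemma 3.2.** *We have $\beta(\gamma)<\min\{1-\gamma^2/5,\ 6\Delta\log(e/\Delta)\}$ and $\beta(0.99)<1/5$.*

### 3.1 Focusing Energy with Sampling Noise

The mean operator is a direct sum of slow rotations, which we call *rotors*. In one epoch, rotor $j$ loses on average a fraction $\lambda_j$ of its energy $\|x^j\|^2$. The squared residual is proportional to the total loss $P=\sum_j\lambda_j\|x^j\|^2$.

Assumption 2 allows the sampling noise to return energy of about $\sigma^2P$ to a rotor of our choice. When $u$ epochs remain, we choose a rotor with $\lambda\approx\kappa/u$. Total energy keeps decreasing, but it moves into faster and faster rotors. Equation (1) is the condition under which $P\approx T^{-\beta}u^{\beta-1}$, where $T=K/n$. Thus $P$ grows from $T^{-1}$ to nearly $T^{-\beta}$.

### 3.2 Reading the Iteration Counter

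The components are fixed Lipschitz maps, so they must infer $u$ from the query point. The angle of a rotor, read at ordinary precision, is not enough: random epoch lengths make it fluctuate by about $\sqrt T$ epochs. However, the low-order digits of one very slow rotation determine the iteration number exactly.

**Lemma 3.3.** *Fix $n$ and let $H=\lceil2n\log K\rceil$. There are $h_{\rm c},\zeta\in(0,K^{-2}]$ with $\log(1/\zeta)=O(\log^5K)$ and the following property. Run Algorithm 1 on $\mathbb C$ from $z_0=1$, with $G=0$ and $\tau F_i(z)=\mathrm ih_{\rm c}z$ for all $i$. For every real $k'>0$ there is a $1$-Lipschitz function $\Gamma:\mathbb C\to[0,\zeta]$ such that*

$$\Gamma(z_k)=\zeta\,\mathbf 1[k\ge k'],\qquad\Gamma(y_k)=\zeta\,\mathbf 1[k+\tfrac12\ge k']$$

*whenever $k\le K$ and each epoch contains at most $H$ of the iterations $0,\dots,k$.*

A signal of size $\zeta$ is too weak to redirect the noise. We therefore feed it to an *amplifier*, a block that stays exactly zero until it is triggered and then grows exponentially under multiplicative noise. Since $\log(1/\zeta)$ is polylogarithmic, the resulting delay is negligible.

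### 3.3 Dependence on the Number of Components

Theorem 3.1 fixes $n$. A four-dimensional example shows that the $\sqrt n$ speedup known for the duality gap is also lost.

**Proposition 3.4.** *There is a universal $c>0$ such that, for all $\gamma\in(0,1)$, $n\ge2$ and $K\ge\max\{2n,\gamma^{-2}\}$, some instance with linear components and $G=0$ satisfies*

$$\mathbb E\|F(z_k)\|^2\ge c\gamma^2\,\frac{nL^2D^2}{K}>0\qquad\text{for all }2n\le k\le K.$$

## 4 Upper Bounds for the Residual

In this section and in Appendix C, which contains the proofs, $c$ and $C$ denote positive universal constants. Let $\mu=\min\{\Delta,n\Delta^2\}$.

**Theorem 4.1.** *Under Assumptions 1 and 2, for all $K\ge n$,*

$$\frac1K\sum_{k<K}\mathbb E\,\mathcal R(z_k)^2\le\frac{50L^2D^2}{\gamma^2\Delta}\cdot\frac nK,\qquad\mathbb E\,\mathcal R(z_K)^2\le\frac{CL^2D^2}{\gamma^2\Delta}\Big(\frac nK\Big)^{c\mu}.$$

The first bound follows quickly from the descent inequality of Alacaoglu and Malitsky. For the second, we compare VR-EG with an interpolated proximal point trajectory. This shows that the dissipation over the next $N$ epochs is at most $O(N/\mu)$ times the dissipation over the next few.

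Let $\theta_*(\gamma,n)$ be the supremum of all $\theta$ for which $\mathbb E\,\mathcal R(z_K)^2=O(L^2D^2K^{-\theta})$ uniformly over instances. The hidden constant may depend on $\gamma$, $n$ and $\theta$. The corresponding exponent of deterministic extragradient is $1$. Theorems 3.1 and 4.1 and Lemma 3.2 give the following.

**Corollary 4.2.** *For every $\gamma\in(0,1)$ and all sufficiently large $n$,*

$$c(1-\gamma^2)\le\theta_*(\gamma,n)\le\min\Big\{1-\frac{\gamma^2}5,\ 6(1-\gamma^2)\log\frac e{1-\gamma^2}\Big\}.$$

## 5 Conclusion

The reduction to $n=1$ separates VR-EG from variance reduced Halpern iteration by one power of $1/\varepsilon$. We showed that, for the last iterate, the separation is larger at every step size and unbounded over the admissible range. A direct single-loop method of the kind Cai et al. (2024) ask for therefore cannot count on variance reduction to preserve a deterministic last-iterate rate.

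Our hard instance depends on the horizon, has nonlinear and nonmonotone components, and is analyzed in exact arithmetic. We leave open the case of monotone components, the logarithmic gap in Corollary 4.2, and whether $\theta_*\to1$ as $\gamma\to0$.

## References

- A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.
- A. Attia, M. Schliserman, U. Sherman and T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. Preprint, 2025.
- X. Cai, A. Alacaoglu and J. Diakonikolas. Variance reduced Halpern iteration for finite-sum monotone inclusions. *ICLR*, 2024. arXiv:2310.02987.
- Y. Cai, A. Oikonomou and W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*, 2022.
- N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. *COLT*, 2020.
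- E. Gorbunov, N. Loizou and G. Gidel. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. *AISTATS*, 2022.
- N. Harvey, C. Liaw, Y. Plan and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.
- J.-H. Kim and A. Alacaoglu. Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities. arXiv:2609.15257, 2026.
- O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.
- Q. Tran-Dinh. Variance-reduced fast Krasnoselkii-Mann methods for finite-sum root-finding problems. arXiv:2406.02413, 2024.
- Q. Tran-Dinh and N. Nguyen-Trung. Unbiased and biased variance-reduced forward-reflected-backward splitting methods for stochastic composite inclusions. arXiv:2603.15576, 2026.
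- M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. Preprint, 2023.
- Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038, 2026.

## Appendix A. Background

**One epoch with a linear mean operator.** Let $G=0$, let $S=\tau F$ be linear, and write $F_i=F-W_i$ with $\sum_iW_i=0$. Consider an epoch starting at iteration $k$, with $z_k=w_k=w$. For all $t\ge0$, define $b_t=y_{k+t}-w$ and $e_t=z_{k+t+1}-w$ as if no refresh occurred. Then

$$b_0=-Sw,\qquad e_t=(I-S)b_t+\nu_t,\qquad b_{t+1}=\alpha e_t-Sw, \tag{2}$$

where the $\nu_t=\tau\big(W_{\xi_{k+t}}(w+b_t)-W_{\xi_{k+t}}(w)\big)$ are martingale differences. The next snapshot is $w+e_{\mathsf t}$, where $\Pr[\mathsf t=t]=p\alpha^t$ and $\mathsf t$ is independent of the sampled indices.

Write $b_t=\bar b_t+\tilde b_t$ and $e_t=\bar e_t+\tilde e_t$, where the barred quantities solve (2) with $\nu=0$. On a block where $S$ is multiplication by $s\in\mathbb C$, put $q=\alpha(1-s)$. Then $\tilde b_0=0$ and

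$$w+\bar b_t=Y_t(s)w,\quad w+\bar e_t=Z_t(s)w,\quad\tilde e_t=\sum_{i=0}^tq^{t-i}\nu_i,\quad\tilde b_{t+1}=\alpha\tilde e_t, \tag{3}$$

with the polynomials

$$Y_t(s)=1-s\sum_{i=0}^tq^i,\qquad Z_t(s)=1-s(1-s)\sum_{i=0}^tq^i .$$

**Ville's inequality.** A nonnegative supermartingale started at $x$ ever reaches a level $y>0$ with probability at most $x/y$.

## Appendix B. Omitted Proofs From Section 3 (Lower Bounds)

By scaling, we take $L=1$.

### B.1 The Clock

*Proof of Lemma 3.3.* For a nonzero polynomial $f$, define

$$\operatorname{time}(f)=\tfrac12\big(\deg f+\log_\alpha|\text{leading coefficient of }f|\big).$$

This quantity is additive under multiplication. The polynomials $Y_t$ and $Z_t$ have degrees $t+1$ and $t+2$, and leading coefficients $\pm\alpha^t$. Hence $\operatorname{time}(Y_t)=t+\frac12$ and $\operatorname{time}(Z_t)=t+1$.

Let $\mathcal P$ be the set of products of at most $K+1$ factors from $\{Y_t,Z_t:t<H\}$. By (3), under the conditions of the lemma, $z_k$ and $y_k$ are the values at $\mathrm ih_{\rm c}$ of members of $\mathcal P$ with times $k$ and $k+\frac12$. It therefore suffices to show that

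$$|f(\mathrm ih_{\rm c})-\tilde f(\mathrm ih_{\rm c})|\ge\zeta\qquad\text{for all distinct }f,\tilde f\in\mathcal P. \tag{4}$$

Indeed, we can then let $\Gamma$ be the minimum of $\zeta$ and the distance to $\{f(\mathrm ih_{\rm c}):f\in\mathcal P,\ \operatorname{time}(f)<k'\}$.

Write $f-\tilde f=\sum_{i\ge r}c_is^i$ with $c_r\neq0$. Both polynomials equal $1$ at zero, so $r\ge1$ and $f/\tilde f$ is nonconstant. This ratio has at most $\Lambda=2H(H+1)$ distinct zeros and poles. As in the usual proof of the Mason–Stothers theorem, its logarithmic derivative is a nonzero rational function with a numerator of degree less than $\Lambda$. That derivative vanishes to order $r-1$ at zero, so $r\le\Lambda$.

The polynomials $f(n^Hs)$ and $\tilde f(n^Hs)$ have integer coefficients, so $|c_r|\ge n^{-Hr}$. On the disk $|s|\le\varrho:=2^{-H-1}/K$, every factor has modulus at most $1+1/K$, and so $|f|,|\tilde f|\le4$. Cauchy's estimate gives $|c_i|\le8\varrho^{-i}$.

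Set $h_{\rm c}=\varrho^{\Lambda+1}n^{-H\Lambda}/32$. The left side of (4) is then at least

$$(n^{-H}h_{\rm c})^r-16(h_{\rm c}/\varrho)^{r+1}\ge\tfrac12(n^{-H}h_{\rm c})^r\ge\tfrac12(n^{-H}h_{\rm c})^\Lambda=:\zeta .$$

Finally, $\log(1/\zeta)=O(\Lambda^2H)=O(\log^5K)$. ∎

### B.2 The Hard Instance

**Parameters.** Choose $\kappa$ with $\beta:=\beta_\kappa<\theta$, and then $\omega\in(0,1/40)$ with $\beta+33\omega\le\theta$. Lemma B.4 will fix a small $\delta\in(0,1)$, a large integer $m\ge64$ and a lower bound on $n$. These depend only on $\gamma,\kappa,\omega$. Take an integer $m'\ge1$ with $2^{1/m'}\le(1+\delta)^\omega$, and also require $n\ge8m^2m'$.

From now on, $O$, $\Omega$ and $o$ refer to $K\to\infty$ with all these parameters fixed. They are uniform over blocks and over the states of the algorithm under consideration. The symbol $C_0$ denotes constants depending only on $\gamma$ and $\kappa$.

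Put $T=K/n$, $U=T^{30\omega}$ and $u(k)=U+(K-k)/n$. Let $u_j=(T+U)(1+\delta)^{-j}$, and let $N=O(\log T)$ be the last index with $u_N\ge U$. For $0\le j\le N$, define the real number $k_j$ by $u(k_j)=u_j$, and set

$$\lambda_j=\frac\kappa{u_j},\qquad h_j=p\sqrt{6\lambda_j},\qquad\rho_j=T^{2\omega}\big(T^{-\beta}u_j^{\beta-1}\big)^{1/2},\qquad\vartheta_j=T^{2\omega}\rho_j .$$

All four sequences increase, and $\zeta\le\vartheta_0$. Let $d_j=2m\,2^{\lfloor j/m'\rfloor}$. Then $\sum_{l\le j}d_l\le2m'd_j=O(T^\omega)$.

**Mean operator.** A point $z=(\chi,x,a)$ has three parts:

- a clock $\chi\in\mathbb C$;
- rotors $x^j\in\mathbb R^{d_j}=\mathbb C^{d_j/2}$ for $0\le j\le N$;
- amplifiers $a^j\in\mathbb R^{d_j}$ for $1\le j\le N$.

The map $S=\tau F$ multiplies $\chi$ by $\mathrm ih_{\rm c}$, each $x^j$ by $\mathrm ih_j$, and each $a^j$ by $0$. Thus $F$ is skew-symmetric and $\|F\|=o(1)$. We start at $\chi=1$ and $\|x^0\|=1$, with all other blocks zero. With $z_*=0$, this gives $D^2=2$.

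**Spreading maps.** Cut a vector $v\in\mathbb R^{4m'd_j}$ into $4mm'$ pieces $v_l\in\mathbb R^{d_j/m}$. View $\mathbb R^{d_j}$ as $m$ slots of that same size. Let $n'$ be the largest multiple of $8m^2m'$ not exceeding $n$, and distribute the first $n'$ indices $\xi$ evenly among the triples (sign, piece, slot).

For such an index, $B^j_\xi v\in\mathbb R^{d_j}$ contains $\pm\sqrt{4mm'n/n'}\,v_l$ in the chosen slot and zeros elsewhere. For the remaining indices, $B^j_\xi=0$. Direct averaging and Cauchy–Schwarz give

$$\mathbb E_\xi B^j_\xi=0,\quad\mathbb E_\xi\|B^j_\xi v\|^2=\|v\|^2,\quad\mathbb E_\xi\langle v',B^j_\xi v\rangle^2\le\frac{\|v'\|^2\|v\|^2}m,\quad\|B^j_\xi\|=O(1). \tag{5}$$

**Folding maps.** Let $\psi_j(z)\in\mathbb R^{4m'd_j}$ list the pairs $\rho_j(\cos(s/\rho_j),\sin(s/\rho_j))$, where $s$ runs over the real coordinates of $x^0,\dots,x^j$, padded with zeros. Its norm is a constant $\|\psi_j\|\in[\rho_j,T^\omega\rho_j]$. If $\ell$ is the distance between the rotors $0,\dots,j$ of $z$ and of $z'$, then

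$$\ell^2\Big(1-\frac{\ell^2}{12\rho_j^2}\Big)\le\|\psi_j(z)-\psi_j(z')\|^2\le\ell^2. \tag{6}$$

**Gates.** Put $\varphi_0=\pi/2$. For $j\ge1$, let $\varphi_j=\frac\pi2\min\{1,(\|a^j\|/\vartheta_j-1)_+\}$. Define

$$\pi_j=\sin\varphi_j\prod_{l>j}\cos\varphi_l,\qquad\text{so that}\quad\sum_j\pi_j^2=1.$$

**Components.** Let $\Gamma_j$ be the function of Lemma 3.3 for $k'=k_j$, and set

$$\Psi_j=\pi_j\psi_j,\qquad\Xi_j=T^{-\omega}\min\{\|a^j\|+\Gamma_j(\chi),\ \rho_j\}\,\frac{\psi_j}{\|\psi_j\|}.$$

The map $W_\xi$ has the value $\varsigma B^j_\xi\Psi_j$ in rotor $j$, the value $\varsigma B^j_\xi\Xi_j$ in amplifier $j$, and zero in the clock. The components are $F_\xi=F-W_\xi$.

**Lemma B.1.** *Assumption 2 holds for a suitable $\varsigma\le1$ with $\varsigma=1-o(1)$.*

*Proof.* Write

$$\Psi_j(z)-\Psi_j(z')=\pi_j(z)\big(\psi_j(z)-\psi_j(z')\big)+\big(\pi_j(z)-\pi_j(z')\big)\psi_j(z').$$

The first terms have total squared norm at most $\|z-z'\|^2$. Since $\vartheta_l\ge\vartheta_j$ for $l\ge j$, the function $\pi_j$ is $2(N+1)/\vartheta_j$-Lipschitz. Hence $(\Psi_j)_j$ has Lipschitz constant at most $1+2(N+1)^{3/2}T^{-\omega}$.

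Each $\Xi_j$ is $3T^{-\omega}$-Lipschitz. By (5), the squared mean-square Lipschitz constant of the components is at most $\|F\|^2+\varsigma^2(1+o(1))$. ∎

### B.3 Analysis of One Epoch

In this subsection, expectations are conditional on the start of an epoch with snapshot $w=(\chi,x,a)$. A prime denotes the value at the next snapshot. Let $r_l=(\|a^l\|^2+\zeta^2)^{1/2}$.

**Lemma B.2.** *In every epoch and for every $l\ge1$, amplifier $l$ stays within distance $r_l/4$ of $a^l$. Moreover,*

$$\mathbb E\,(r_l')^{-2}\le r_l^{-2}\Big(1-\frac{p\tau^2\varsigma^2\|\Xi_l(w-Sw)-\Xi_l(w)\|^2}{2r_l^2}\Big).$$

*Proof.* Restrict (2) to this amplifier, where $S=0$. We have $\|\nu_t\|=O(T^{-\omega})(r_l+\|b_t\|)$. If $\|b_t\|\le\alpha r_l/4$, it follows for large $K$ that $\|e_t\|\le r_l/4$, and hence $\|b_{t+1}\|\le\alpha r_l/4$. Since $b_0=0$, the first claim follows by induction.

Let $e=e_{\mathsf t}$ and $v=\mathbb E\|e\|^2$. Given $\mathsf t$, the vector $e$ is a weighted sum of martingale differences. Thus (5) gives $\mathbb Ee=0$ and $\mathbb E\langle a^l,e\rangle^2\le r_l^2v/m$.

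Write $(r_l')^2=r_l^2(1+X)$, where $X=(2\langle a^l,e\rangle+\|e\|^2)/r_l^2\ge-\frac12$. Then

$$\mathbb EX=\frac v{r_l^2},\qquad\mathbb EX^2\le\Big(\frac8m+\frac18\Big)\frac v{r_l^2}\le\frac v{4r_l^2}.$$

The claim follows from $(1+X)^{-1}\le1-X+2X^2$ and $v\ge p\,\mathbb E\|\nu_0\|^2$. ∎

**The potential function.** Define

$$M(u,\lambda)=\sigma^2\int_0^u\lambda e^{-\lambda(u-s)}s^{-\beta}\,ds .$$

It satisfies

$$\partial_uM+\lambda M=\sigma^2\lambda u^{-\beta}. \tag{7}$$

Substituting $s=uy$ shows that $M=u^{-\beta}\mathcal I(\lambda u)$ for a continuous function $\mathcal I$, and (1) says that $\mathcal I(\kappa)=1$. For $\lambda u\le\kappa$, the integral and (7) give

$$C_0^{-1}\lambda u^{1-\beta}\le M\le C_0\lambda u^{1-\beta},\qquad u|\partial_uM|+u^2|\partial_u^2M|\le C_0M. \tag{8}$$

Attach a number $u$ to each snapshot, starting from $u_0$ and updating by $u'=u-p\min\{\mathsf t+1,H\}$. As long as no epoch is longer than $H$, an epoch starting at iteration $k$ has $u=u(k)$. Put

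$$P=\sum_l\lambda_l\|x^l\|^2,\qquad V=\sum_lM(u,\lambda_l)\|x^l\|^2 .$$

The initial value of $V$ is $V_0=u_0^{-\beta}$.

**Regular epochs.** An epoch starting at iteration $k\le K$ has *level* $j=\max\{l:k_l\le k\}$. It is *clean* if $j=0$ or $r_j\ge4\vartheta_j$. Let $E=\lceil T^{17\omega}\rceil$. The epoch is *regular* if all earlier epochs are regular and the following hold.

- **(R1)** All earlier epochs have length at most $H$.
- **(R2)** $T^{-2\omega}\le V/V_0\le T^{2\omega}$.
- **(R3)** If at least $E$ earlier epochs had level $j$, then this epoch is clean.

These properties are determined at the start of the epoch. We record three consequences for a regular epoch of level $j$.

First, let $l>j$. By Lemma 3.3, $\Gamma_l$ vanished at all earlier queries, so by induction $a^l=0$ and $x^l=0$. By Lemma B.2, amplifier $l$ has norm at most $\zeta/4$ throughout the current epoch, whatever its length. Hence $\varphi_l=\pi_l=0$ throughout, and rotor $l$ stays zero.

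Second, if the epoch is clean, then $\pi_j=1$ throughout. For $j\ge1$, this is because amplifier $j$ keeps norm at least $3r_j/4-\zeta\ge2\vartheta_j$.

Third, $\kappa/(1+\delta)<\lambda_ju\le\kappa$. So (8) and (R2) give

$$C_0^{-1}\frac Vu\le u^{-\beta}P\le C_0\frac Vu,\qquad\Omega(T^\omega)\le\frac{\rho_j}{\sqrt P}\le O(T^{3\omega}). \tag{9}$$

From here on, $b_t,e_t,\nu_t$ denote only the rotor coordinates. We have $\|\nu_t\|=O(T^\omega\rho_j)$, and $|q|\le1-p/2$ in (3). Therefore, in every regular epoch,

$$\sup_t\|\bar e_t\|=O(\sqrt P),\qquad\sup_t\|\tilde e_t\|=O(T^{4\omega}\sqrt P)\quad\text{surely}. \tag{10}$$

**Lemma B.3.** *There are numbers $c_n'$ and $\sigma_n^2$, depending only on $n$ and $\gamma$, such that $c_n'\to1$ and $\sigma_n^2\to\sigma^2$ as $n\to\infty$, and:*

*(i) $|Z_t(\mathrm ih_l)|^2=1+O(\lambda_l)$ uniformly in $t$, and $\mathbb E|Z_{\mathsf t}(\mathrm ih_l)|^2=1-(c_n'+o(1))\lambda_l$;*

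*(ii) in a clean regular epoch, $\mathbb E\|\tilde e_{\mathsf t}\|^2=(\sigma_n^2+o(1))P$.*

*Proof.* Put

$$c_n=\mathbb E(1-\alpha^{\mathsf t+1})^2=1-\frac{2\alpha}{1+\alpha}+\frac{\alpha^2}{1+\alpha+\alpha^2},$$

which tends to $1/3$.

(i) Taylor expansion gives, uniformly in $t$,

$$|Z_t(\mathrm ih)|^2=1+h^2\Big(n^2(1-\alpha^{t+1})^2-2\sum_{i\le t}(i+1)\alpha^i\Big)+O(h^3).$$

Since $\Pr[\mathsf t\ge i]=\alpha^i$, the sum has expectation $(1-\alpha^2)^{-2}$. So (i) holds with $c_n'=6\big(2(1+\alpha)^{-2}-c_n\big)$.

(ii) All rotor noise enters rotor $j$, and

$$\nu_t=\tau\varsigma B^j_{\xi_{k+t}}\big(\psi_j(y_{k+t})-\psi_j(w)\big).$$

By (3), uniformly in $t$,

$$\|\bar b_t\|^2=\big(6(1-\alpha^{t+1})^2+o(1)\big)P.$$

Orthogonality of martingale differences gives

$$\mathbb E\|\tilde e_t\|^2=(1+h_j^2)\,\mathbb E\|\tilde b_t\|^2+\mathbb E\|\nu_t\|^2, \tag{11}$$

while (5) and (6) give

$$\mathbb E\|\nu_t\|^2\le\gamma^2p\big(\|\bar b_t\|^2+\mathbb E\|\tilde b_t\|^2\big). \tag{12}$$

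Because $\tilde b_{t+1}=\alpha\tilde e_t$ and $\alpha^2(1+p)<1$, all these moments are $O(P)$ uniformly in $t$.

For each fixed $t$, induction using $\|\nu_t\|=O(\|b_t\|)$ shows that $\|b_t\|=O(\sqrt P)$ surely. By (6) and (9), inequality (12) is then an equality up to $o(P)$.

Let $\Sigma=\mathbb E\|\tilde e_{\mathsf t}\|^2$, and note that $\mathbb E\|\tilde b_{\mathsf t}\|^2=\alpha^3\Sigma$. Sum (11) with weights $p\alpha^t$. By dominated convergence,

$$\Sigma=\alpha^3\Sigma+\gamma^2p\,(6c_nP+\alpha^3\Sigma)+o(P).$$

This proves (ii) with $\sigma_n^2=6c_n\gamma^2/(1+\alpha+\alpha^2-\gamma^2\alpha^3)$. ∎

**Lemma B.4.** *If $\delta$, $1/m$ and $1/n$ are small enough in terms of $\gamma,\kappa,\omega$, then for large $K$ and both signs, every regular epoch satisfies*

$$\mathbb E\Big[\Big(\frac{V'}V\Big)^{\pm1}\Big(\frac{u'}u\Big)^{\omega}\Big]\le\begin{cases}1&\text{if it is clean},\\1+O(T^{-22\omega})&\text{otherwise}.\end{cases}$$

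*Proof.* Abbreviate $M_l=M(u,\lambda_l)$, $M_l'=M(u',\lambda_l)$ and $Z^l=Z_{\mathsf t}(\mathrm ih_l)$. By (3), $V'-V=\mathcal T_1+\mathcal T_2+\mathcal T_3$, where

$$\mathcal T_1=\sum_{l\le j}\big(M_l'|Z^l|^2-M_l\big)\|x^l\|^2,\quad\mathcal T_2=2\sum_{l\le j}\langle M_l'Z^lx^l,\tilde e^{\,l}_{\mathsf t}\rangle,\quad\mathcal T_3=\sum_{l\le j}M_l'\|\tilde e^{\,l}_{\mathsf t}\|^2 .$$

We have $u-u'=O(\log K)$, $\mathbb E(u-u')=1-o(1)$ and $u\ge T^{30\omega}$. By (8),

$$M_l'=M_l-(u-u')\,\partial_uM(u,\lambda_l)+o(M_l/u),\qquad\sum_{l\le j}\|M_l'Z^lx^l\|^2\le C_0u^{-\beta}V .$$

Together with (9), (10) and Lemma B.3(i), this gives the sure bounds

$$|\mathcal T_1|=O\Big(\frac{V\log K}u\Big),\qquad|\mathcal T_2|=O\Big(\frac{T^{4\omega}V}{\sqrt u}\Big),\qquad\mathcal T_3=O\Big(\frac{T^{8\omega}V}u\Big). \tag{13}$$

Also $\mathbb E[\mathcal T_2\mid\mathsf t]=0$. Thus $X=V'/V-1$ is surely $o(1)$, and

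$$|\mathbb EX|+2\mathbb EX^2=O(T^{8\omega}/u).$$

Since $(1+X)^{\pm1}\le1\pm X+2X^2$ and $u'\le u$, this proves the second case.

Now let the epoch be clean. By (7) and Lemma B.3,

$$\mathbb E\mathcal T_1=-\sigma^2u^{-\beta}P+(1-c_n')\sum_{l\le j}\lambda_lM_l\|x^l\|^2+o(V/u),$$

$$\mathbb E\mathcal T_3=\sigma_n^2\,\mathcal I(\lambda_ju)\,u^{-\beta}P+o(V/u).$$

Only rotor $j$ receives noise. Conditioning on $\mathsf t$ and using (3) and (5), we get

$$\mathbb E\mathcal T_2^2\le\frac{C_0u^{-\beta}V}m\,\mathbb E\|\tilde e_{\mathsf t}\|^2\le\frac{C_0V^2}{mu}.$$

By (13), $\mathcal T_1^2+\mathcal T_3^2=o(V^2/u)$. Therefore

$$u\big(|\mathbb EX|+2\mathbb EX^2\big)\le C_0\Big(\big|\sigma_n^2\mathcal I(\lambda_ju)-\sigma^2\big|+|1-c_n'|+\frac1m\Big)+o(1).$$

Since $\lambda_ju\in(\kappa/(1+\delta),\kappa]$ and $\mathcal I(\kappa)=1$, we can choose the parameters so that the right side is at most $\omega/2$.

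Finally, $(u'/u)^\omega\le1-\omega(u-u')/u$. As $X=o(1)$ surely, the expectation in the lemma is at most

$$1+\frac\omega{2u}-(1-o(1))\frac\omega u\le1 .\qquad∎$$

### B.4 Proof of Theorem 3.1

We first show that, with probability $1-o(1)$, every epoch starting at or before iteration $K$ is regular. We bound the probability of each way in which the first irregular epoch could arise.

*Condition (R1).* The probability that some epoch starting at or before $K$ is longer than $H$ is at most $(K+1)\alpha^H=o(1)$.

*Condition (R2).* By (R3), at most $NE=O(T^{17\omega}\log T)$ regular epochs are not clean. Stop at the first irregular epoch, and divide $V^{\pm1}u^\omega$ by the factor $1+O(T^{-22\omega})$ of Lemma B.4 after each unclean epoch. This gives two nonnegative supermartingales, and the total correction is $1+o(1)$.

Since $1\le u\le u_0\le2T$, a violation of (R2) requires one of them to grow by a factor $\Omega(T^\omega)$. By Ville's inequality, this has probability $O(T^{-\omega})$.

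*Condition (R3).* Fix $j\ge1$ and consider a regular epoch of level $j$. By Lemma 3.3, $\Gamma_j=\zeta$ at both $w$ and $w-Sw$. These two points have the same amplifiers, and their rotors differ by $p\sqrt{6P}$ in norm. So (6) and (9) give

$$\|\Xi_j(w-Sw)-\Xi_j(w)\|=\Omega(T^{-5\omega})\min\{r_j,\rho_j\}.$$

As long as $r_j<T^\omega\vartheta_j=T^{3\omega}\rho_j$, Lemma B.2 therefore contracts $r_j^{-2}$ in expectation by a factor $1-\Omega(T^{-16\omega})$. We always have $r_j^{-2}\le\zeta^{-2}$. By Markov's inequality, the probability that $r_j$ stays below $T^\omega\vartheta_j$ through $E$ regular epochs of level $j$ is at most

$$(T^\omega\vartheta_j/\zeta)^2\exp\big(-\Omega(T^{\omega})\big)=\exp\big(-\Omega(T^\omega)\big).$$

Here we used $\log(1/\zeta)=O(\log^5K)$.

By Lemma B.2, $r_j^{-2}$ is a supermartingale over all epochs. Once $r_j$ has reached $T^\omega\vartheta_j$, it ever falls below $4\vartheta_j$ with probability at most $16T^{-2\omega}$. Summing over the $O(\log T)$ levels gives a failure probability of $o(1)$.

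*The last iterate.* Outside these events, consider the last epoch starting at or before $K$. It is regular and has $u\le2U$. By (9) and (R2),

$$P=\Omega(T^{-\beta-2\omega}/U)=\Omega(T^{-\beta-32\omega}).$$

The rotor part of $Sw$ has norm $p\sqrt{6P}$. By (10), the rotor part of $S(z_K-w)$ has norm $O(U^{-1/2}T^{4\omega}\sqrt P)=o(\sqrt P)$. Hence

$$\|F(z_K)\|^2=\Omega(P)=\Omega(K^{-\beta-32\omega}).$$

For large $K$, this exceeds $2K^{-\theta}=L^2D^2K^{-\theta}$. ∎

### B.5 Remaining Proofs

*Proof of Lemma 3.2.* For $\kappa=1$, the integral in (1) is at least $1/(e(1-\beta))$. So $\beta_1\le1-\sigma^2/e<1-\gamma^2/5$.

Substituting $y^{-\beta}\ge1+\beta(1-y)$ in (1) gives

$$\beta_\kappa\le\kappa\,\frac{\sigma^{-2}-1+e^{-\kappa}}{1-(1+\kappa)e^{-\kappa}},\qquad\text{where }\ \sigma^{-2}-1=\frac{3\Delta}{2\gamma^2}.$$

If $\Delta\le e^{-2}$, the choice $\kappa=\log(1/\Delta)$ gives $\beta_\kappa<6\Delta\log(1/\Delta)$. Otherwise $6\Delta\log(e/\Delta)>1$. For $\gamma=0.99$ and $\kappa=5$, the bound is less than $5(0.0305+0.0068)/0.959<0.195$. ∎

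*Proof of Proposition 3.4.* On $\mathbb C^2$, let $S=\operatorname{diag}(\mathrm ih,\mathrm i\tau/2)$ with $h=1/(2\sqrt{nK})$. Let $W_\xi(x^1,x^2)=(0,\epsilon_\xi x^1/2)$, where the real numbers $\epsilon_\xi$ have mean zero and mean square one. Since $K\ge\gamma^{-2}$, we have $\|F\|\le1/2$, and Assumption 2 holds. Start at $(1,0)$, so that $D=1$.

In the first coordinate, $|q|\le1-p/2$ and $|1-q|\le2p$. Using $|\operatorname{Im}(1-\mathrm ih)^{i+1}|\le(i+1)h(1+h^2)^{i/2}$ and $(i+1)|q|^i\le2n$, we get

$$\operatorname{Re}Z_t(\mathrm ih)\ge1-h^2\sum_{i\le t}(i+1)|q|^i\ge1-2nh^2(t+1).$$

So the first coordinate of every snapshot up to time $K$ has modulus at least $1-2nh^2K=\frac12$. For $t\ge n$, we have $|1-q^{t+1}|\ge\frac13$. Hence the first coordinate of $b_t$ has modulus at least $nh/12$.

Condition on the refresh times. The second coordinate $x^2_k$ of $z_k$ is then a fixed linear combination of the independent variables $\epsilon_{\xi_l}$. With probability $\alpha^{2n}\ge1/16$, none of the last $2n$ iterations has a refresh. In that case, by (3), each of the last $n$ coefficients has modulus at least $\alpha^n(\tau/2)(nh/12)$. Thus

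$$\mathbb E|x_k^2|^2\ge c\,n^3\tau^2h^2=\frac{c\gamma^2n}{4K}.$$

The claim follows from $\|F(z_k)\|\ge|x_k^2|/2$. ∎

## Appendix C. Omitted Proofs From Section 4 (Upper Bounds)

Let $A=F+G$ and $\eta=n\tau$. Let $\mathbb E_k$ denote expectation given the randomness before iteration $k$. Define

$$\Phi_k(x)=\alpha\|z_k-x\|^2+\|w_k-x\|^2,\qquad\mathcal D_k=\alpha\|y_k-z_k\|^2+p\|y_k-w_k\|^2 .$$

The first lemma is the descent inequality of Alacaoglu and Malitsky (2022), written at an arbitrary point of the graph of $A$.

**Lemma C.1.** *If $v\in A(x)$, then*

$$\mathbb E_k\Phi_{k+1}(x)\le\Phi_k(x)-\Delta\mathcal D_k-2\tau\langle v,y_k-x\rangle. \tag{14}$$

*Moreover, $\mathbb E_k\|z_{k+1}-y_k\|^2\le p\|y_k-w_k\|^2$.*

*Proof.* Add the prox inequality for $z_{k+1}$, tested at $x$, to that for $y_k$, tested at $z_{k+1}$. Young's inequality then gives

$$\|z_{k+1}-x\|^2\le\|\bar z_k-x\|^2-\|\bar z_k-y_k\|^2+\tau^2\|\hat F_k-F(w_k)\|^2-2\tau\big[\langle\hat F_k,y_k-x\rangle+g(y_k)-g(x)\big].$$

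The first two terms on the right equal $\alpha\|z_k-x\|^2+p\|w_k-x\|^2-\mathcal D_k$. The third has expectation at most $\gamma^2p\|y_k-w_k\|^2\le\gamma^2\mathcal D_k$. By monotonicity and convexity, the bracket has expectation at least $\langle v,y_k-x\rangle$. Since

$$\mathbb E_k\Phi_{k+1}(x)=\mathbb E_k\|z_{k+1}-x\|^2+\alpha\|w_k-x\|^2,$$

we obtain (14). The last claim follows from the nonexpansiveness of $J_{\tau G}$. ∎

Taking $(x,v)=(z_*,0)$ in (14) gives

$$\sum_{k\ge0}\mathbb E\mathcal D_k\le2D^2/\Delta. \tag{15}$$

For an iteration $s$, put $Q_s=n\mathcal D_s+\sum_{k=s}^{s+3n-1}\mathbb E_s\mathcal D_k$.

**Lemma C.2.** *Let $x=J_{\eta A}(w_s)$ and $v=(w_s-x)/\eta\in A(x)$. Then $\|\eta v\|^2\le CQ_s$, and $\mathbb E_s\Phi_k(x)\le CQ_s$ for $s\le k\le s+3n$.*

*Proof.* Let $r=\eta v$ and $\epsilon_i=(\mathbb E_s\|y_i-w_i\|^2)^{1/2}$. All sums below are over $s\le i<s+3n$. Cauchy–Schwarz gives $p\sum\epsilon_i\le\sqrt{3Q_s}$. By Lemma C.1,

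$$\|\mathbb E_s(w_{i+1}-w_i)\|=p\,\|\mathbb E_s(z_{i+1}-w_i)\|\le2p\epsilon_i .$$

Hence $p\sum\|\mathbb E_sy_i-w_s\|\le7p\sum\epsilon_i\le7\sqrt{3Q_s}$.

Also $\|z_s-w_s\|^2\le\mathcal D_s/(\alpha p)\le2Q_s$, so $\Phi_s(x)\le4Q_s+3\|r\|^2$. Summing (14) from $s$ to $k-1$ yields

$$\mathbb E_s\Phi_k(x)+2p(k-s)\|r\|^2\le4Q_s+3\|r\|^2+14\|r\|\sqrt{3Q_s}.$$

The case $k=s+3n$ gives $\|r\|^2\le CQ_s$. Substituting this back gives the second claim. ∎

**Lemma C.3.** *For every $s$ and every integer $N\ge1$,*

$$\sum_{k=s}^{s+Nn-1}\mathbb E_s\mathcal D_k\le\frac{CN}\mu\,Q_s .$$

*Proof.* Condition on the past and renumber so that $s=0$. Let $(x_0,v_0)$ be the pair from Lemma C.2, and let $\rho=\eta\|v_0\|$. Define proximal point iterates by

$$x_{i+1}=x_i-\frac\eta{1+\alpha}v_{i+1},\qquad v_{i+1}\in A(x_{i+1}).$$

Monotonicity gives $\|v_{i+1}\|^2+\|v_{i+1}-v_i\|^2\le\|v_i\|^2$. Therefore

$$\eta\|v_i\|\le\rho,\qquad\eta\|v_{i+1}-v_i\|\le\rho,\qquad\eta\sum_{i<N}\|v_{i+1}-v_i\|\le\rho\sqrt N. \tag{16}$$

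For $k=in+t$ with $0\le t<n$, let $(X_k,V_k)=(1-pt)(x_i,v_i)+pt\,(x_{i+1},v_{i+1})$. Then $X_{k+1}-X_k=-\tau v_{i+1}/(1+\alpha)$, which has norm at most $p\rho$. Put

$$\phi_k=\mathbb E\Phi_k(X_k),\qquad\phi^*=\max_{k\le Nn}\phi_k,\qquad m_k=\frac{\alpha\mathbb Ez_k+\mathbb Ew_k}{1+\alpha}.$$

Both $\|m_k-X_k\|^2$ and $\|\mathbb Ew_k-X_k\|^2$ are at most $\phi_k$.

The difference $\Phi_{k+1}(x)-\Phi_k(x)$ is affine in $x$. Average (14) over the two graph points with weights $1-pt$ and $pt$. The only extra term is $2\tau\,pt(1-pt)\langle v_{i+1}-v_i,x_{i+1}-x_i\rangle\le p\rho^2$. Thus

$$\mathbb E\Phi_{k+1}(X_k)\le\phi_k-\Delta\mathbb E\mathcal D_k-2\tau\langle V_k,\mathbb Ey_k-X_k\rangle+p\rho^2 .$$

Expanding the squares gives

$$\phi_{k+1}\le\mathbb E\Phi_{k+1}(X_k)+2\tau\langle v_{i+1},m_{k+1}-X_{k+1}\rangle.$$

The refresh rule gives

$$m_{k+1}=\mathbb Ez_{k+1}-\frac{\alpha n}{1+\alpha}\,\mathbb E(w_{k+1}-w_k).$$

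Combine these three relations, and use $2\tau\langle V_k,X_k-X_{k+1}\rangle\le p\rho^2$. We obtain

$$\phi_{k+1}-\phi_k+\Delta\mathbb E\mathcal D_k\le2p\rho^2+\mathcal T_1+\mathcal T_2+\mathcal T_3,$$

where

$$\mathcal T_1=2\tau\langle v_{i+1}-V_k,m_{k+1}-X_{k+1}\rangle,\qquad\mathcal T_2=2\tau\langle V_k,\mathbb E(z_{k+1}-y_k)\rangle,$$

$$\mathcal T_3=-\frac{2\alpha}{1+\alpha}\langle\eta V_k,\mathbb E(w_{k+1}-w_k)\rangle .$$

We sum over any initial segment of $0\le k<Nn$.

- By (16), the terms $\mathcal T_1$ sum to at most $2\rho\sqrt{N\phi^*}$.
- By Lemma C.1, $\mathcal T_2\le2p\rho\sqrt{\mathbb E\mathcal D_k}\le\frac\Delta2\mathbb E\mathcal D_k+2p^2\rho^2/\Delta$.
- For $\mathcal T_3$, write $\mathbb Ew_k=X_k+(\mathbb Ew_k-X_k)$. The first part contributes at most $N\rho^2$. By summation by parts and (16), the second contributes at most $(2+\sqrt N)\rho\sqrt{\phi^*}$.

Thus, for all $k\le Nn$,

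$$\phi_k+\frac\Delta2\sum_{l<k}\mathbb E\mathcal D_l\le\phi_0+\Big(3+\frac{2p}\Delta\Big)N\rho^2+5\rho\sqrt{N\phi^*}.$$

Lemma C.2 gives $\phi_0+\rho^2\le CQ_s$. Maximizing over $k$ shows that $\phi^*\le C(1+p/\Delta)NQ_s$. The case $k=Nn$ now proves the lemma, since $(1+p/\Delta)/\Delta\le2/\mu$. ∎

*Proof of Theorem 4.1.* The function $\mathcal R$ is $3L$-Lipschitz. By nonexpansiveness of the resolvent, $\mathcal R(x)\le\|v\|$ whenever $v\in A(x)$. Hence

$$\mathcal R(z)\le\|v\|+3L\|z-x\|\qquad\text{for all }v\in A(x). \tag{17}$$

The vector $F(y_k)-F(w_k)+(\bar z_k-y_k)/\tau$ belongs to $A(y_k)$ and has norm at most $2\sqrt{\mathcal D_k}/\tau$. So (17) gives $\mathcal R(z_k)\le5\sqrt{\mathcal D_k}/\tau$, and the first bound follows from (15).

For the second bound, let $I=\lfloor(K-n)/(4n)\rfloor$, so that $I+1\ge K/(8n)$. For $0\le t\le I$, let $E_t$ be the sum of $\mathbb E\mathcal D_k$ over the window

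$$K-n-4nt\le k<K+3n-4nt.$$

Among the first $n$ indices of this window, let $s_t$ minimize $\mathbb E\mathcal D_s$. Then $\mathbb EQ_{s_t}\le2E_t$.

Put $\Sigma_t=E_0+\dots+E_t$. For $t\ge1$, Lemma C.3 with $s=s_t$ and $N=4(t+1)$ gives $\Sigma_{t-1}\le CtE_t/\mu$. Hence, for a universal $c\le1$,

$$\Sigma_t\ge\Big(1+\frac{c\mu}t\Big)\Sigma_{t-1}\ge\Big(1+\frac1t\Big)^{c\mu}\Sigma_{t-1}.$$

Multiplying these inequalities and using (15), we get $E_0\le(2D^2/\Delta)(I+1)^{-c\mu}$.

Finally, apply Lemma C.2 with $s=s_0\in[K-n,K)$. By (17),

$$\mathbb E\,\mathcal R(z_K)^2\le C(\eta^{-2}+L^2)\,\mathbb EQ_{s_0}\le\frac{CL^2}{\gamma^2}E_0\le\frac{CL^2D^2}{\gamma^2\Delta}\Big(\frac nK\Big)^{c\mu}.\qquad∎$$
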